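\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normal}{\mathsf{N}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\Large\bf Distance-based Fano inequalities for Gaussian observations\\[2pt]
that are exact up to an additive constant}

\vspace{.3cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The distance-based and continuum Fano inequalities of Duchi and
Wainwright show that locating a parameter in a set of prior mass
$e^{-L}$, with error probability $\eps$, takes at least
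$(1-\eps)L-\log 2$ nats of mutual information. We determine how much it
really takes when the noise is Gaussian and the error is measured in
the worst case. In dimension $d$, the least possible information is
$L-\Psi(\eps)\sigma-\eps\log\sigma+O(1)$, where
$\sigma^2=\frac d2(1-e^{-4L/d})$ and $\Psi$ is an explicit function.
The remainder is bounded uniformly in $d$ and $L\ge1$. The lower bound
holds for every prior, distance function and mean function. We give
consequences for minimax estimation and for channel codes.
\end{abstract}

\section{Introduction}

Many lower bounds in statistics compare the information that an
estimator needs with the information that the data supply. Fano's
inequality is the usual way to bound the first quantity, and we start
by recalling its distance-based form. Let $V$ have a prior $\pi$ on a
set $\mathcal V$, let $\Vhat$ be an estimator, and let $\rho$ be a
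measurable real function that plays the role of a distance. Fix a
radius $t$, and suppose that
\begin{equation}\label{eqn:small-ball}
  \pi\{v:\rho(u,v)\le t\}\le e^{-L}
  \quad\mbox{for every possible value $u$ of $\Vhat$.}
\end{equation}
For a uniform prior, $e^L$ can be taken to be the cardinality or volume
of $\mathcal V$, divided by that of its largest ball of radius $t$.
Duchi and Wainwright~\cite{DW} proved the following bound in these two
cases, and Chen et al.~\cite{CGZ} extended it to all priors (see
also~\cite{BP,GMS}).

\begin{lemma}[Distance-based Fano]\label{lemma:fano}
Under condition~\eqref{eqn:small-ball}, every Markov chain
$V\to X\to\Vhat$ satisfies
\begin{equation}\label{eqn:fano}
  L-I(V;X)\le \P(\rho(\Vhat,V)>t)\,L+\log 2 .
\end{equation}
\end{lemma}

All four applications in~\cite{DW} have two features that
Lemma~\ref{lemma:fano} does not use. First, after reduction to a
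sufficient statistic and rescaling, the observation is
\begin{equation}\label{eqn:model}
  X=\theta_V+Z,\qquad Z\sim\normal(0,I_{d\times d})
  \mbox{ independent of } V,
\end{equation}
for a measurable map $v\mapsto\theta_v\in\R^d$. Second, the goal is a
minimax bound, so it is enough to rule out estimators with
\begin{equation}\label{eqn:worst-case}
  \P(\rho(\Vhat,V)>t\mid V=v)\le\eps\quad\mbox{for all }v\in\mathcal V .
\end{equation}
We call a Markov chain $V\to X\to\Vhat$ that
satisfies~\eqref{eqn:small-ball}, \eqref{eqn:model}
and~\eqref{eqn:worst-case} a \emph{$(d,L,\eps)$-problem}.

Neither feature helps by itself. Let $V$ be uniform on $M=e^L$ points,
to be recovered exactly. If $X$ reveals $V$ with probability $1-\eps$
and is otherwise erased, then~\eqref{eqn:worst-case} holds and
$L-I(V;X)=\eps L$. If the noise is Gaussian, $\eps M$ of the points
share one mean, and the other means are far apart, then the average
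error is at most $\eps$ and $L-I(V;X)\ge\eps L-1$.

In this note we find the best inequality, up to an additive constant,
when both features are present. Let $N$ be a standard normal variable
with density $\varphi$ and distribution function $\Phi$. For
$\eps\in(0,1)$, set
\begin{equation}\label{eqn:defs}
  a=\Phi^{-1}(1-\eps),\qquad
  \Psi(\eps)=\E[N-a]_+=\varphi(a)-a\eps,\qquad
  \sigma^2=\frac d2\big(1-e^{-4L/d}\big).
\end{equation}
We prove that, for all $d\ge1$ and $L\ge1$,
\begin{equation}\label{eqn:main}
  \sup_{(d,L,\eps)\text{-problems}}\big\{L-I(V;X)\big\}
  =\Psi(\eps)\,\sigma+\eps\log\sigma+O(1),
\end{equation}
where the bound on the remainder depends only on $\eps$. Since
$\sigma^2$ is of order $\min\{d,L\}$, the term $\eps L$
in~\eqref{eqn:fano} is replaced by one of order $\sqrt{\min\{d,L\}}$.
The best earlier bound that we know of, due to Liu, van Handel and
Verd\'u~\cite{LHV}, is of order $\sqrt d$ and has a larger coefficient.
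Section~\ref{sec:main} states the results and compares them with
earlier work, and Section~\ref{sec:consequences} gives applications.

\section{Two Fano inequalities for Gaussian observations}\label{sec:main}

Proposition~\ref{prop:free} is an explicit inequality that does not
involve the dimension. Our main result, Proposition~\ref{prop:main},
takes the dimension into account, and Proposition~\ref{prop:sharp}
shows that it cannot be improved.

\subsection{Problems of unrestricted dimension}\label{sec:free}

\begin{proposition}\label{prop:free}
Let $L>0$ and $z_L=\Phi^{-1}(1-e^{-L})$. Every $(d,L,\eps)$-problem
satisfies
\begin{equation}\label{eqn:free}
  I(V;X)\ge(1-\eps)\big(L+\log(1-\eps)\big)
  +\frac12\int_a^\infty\big([a+z_L-u]_+^2-u^2\big)\varphi(u)\,du .
\end{equation}
\end{proposition}

The first term is essentially the bound of Lemma~\ref{lemma:fano}, and
the second recovers most of the missing $\eps L$. For $L=100$ and
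$\eps=1/2$, Lemma~\ref{lemma:fano} gives $I(V;X)\ge49.3$, while
inequality~\eqref{eqn:free} gives $I(V;X)\ge92$. As $L\to\infty$, the
second term is $\frac\eps2(a+z_L)^2-(a+z_L)\varphi(a)+o(1)$, and
$z_L^2=2L-\log L+O(1)$. Hence
\[
  L-I(V;X)\le\Psi(\eps)\sqrt{2L}+\frac\eps2\log L+O(1),
\]
which is the limit of~\eqref{eqn:main} as $d\to\infty$.

The proof sets up notation that we use again later. As
in Polyanskiy and Verd\'u~\cite{PV}, who build on a converse of
Augustin, we test each conditional law of $X$ against its marginal law.
We combine this with a consequence of Ehrhard's inequality that Paouris
and Valettas~\cite{PaV} used to bound lower tails of convex functions.

\begin{proof}
Let $q$ and $\varphi_d$ be the densities of $X$ and $Z$, and define
\[
  f_v(z)=\log\frac{q(\theta_v+z)}{\varphi_d(z)}
  =\log\int\exp\Big(\ip{z}{\theta_w-\theta_v}
     -\tfrac12\norm{\theta_w-\theta_v}^2\Big)\pi(dw).
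\]
This function is finite and convex, and $\E e^{f_v(Z)}=1$. With
$D_v=-\E f_v(Z)$, we have $I(V;X)=\E D_V$. Ehrhard's
inequality~\cite{Ehr} says that $K\mapsto\Phi^{-1}(\P(Z\in K))$ is
concave under Minkowski combinations of convex sets. Applied to the
sublevel sets of $f_v$, it shows that the non-decreasing function
\[
  g_v(u)=\inf\{x:\P(f_v(Z)\le x)\ge\Phi(u)\}
\]
is convex. The variables $g_v(N)$ and $f_v(Z)$ have the same law.

Let $s_v(x)=\P(\rho(\Vhat,v)\le t\mid X=x)$ and
$\beta_v=\int s_vq=\E[e^{f_v(Z)}s_v(\theta_v+Z)]$. Then
\begin{equation}\label{eqn:np}
  \E\beta_V\le e^{-L}\qquad\mbox{and}\qquad
  \beta_v\ge\E\big[e^{g_v(N)};N\le a\big].
\end{equation}
The first bound follows from~\eqref{eqn:small-ball} by Fubini's
theorem. For the second, take expectations in
$(e^{f_v}-e^{g_v(a)})s_v\ge-[e^{g_v(a)}-e^{f_v}]_+$ and use
$\E s_v(\theta_v+Z)\ge1-\eps$. Jensen's inequality then gives
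\begin{equation}\label{eqn:left}
  \E[g_v(N);N\le a]\le(1-\eps)\log\frac{\beta_v}{1-\eps}.
\end{equation}

Fix $v$ and write $g=g_v$. If $b$ is a subgradient of $g$ at $u$, then
$1=\E e^{g(N)}\ge\E e^{g(u)+b(N-u)}$, so
\begin{equation}\label{eqn:tangent}
  g(u)\le bu-b^2/2\le u^2/2 .
\end{equation}
We may therefore define $k\ge a$ by $g(a)=ka-k^2/2$, and
by~\eqref{eqn:tangent} every subgradient at $a$ is at most $k$. Thus
$g(u)\ge ku-k^2/2$ for $u\le a$. Inserting this in~\eqref{eqn:np} gives
$\beta_v\ge\Phi(a-k)$, that is, $k\ge a+\Phi^{-1}(1-\beta_v)$.

For $a\le u\le k$ we have $g(u)\le ku-k^2/2$. This follows from
convexity if a subgradient $b$ at $u$ is at most $k$, and
from~\eqref{eqn:tangent} if $b>k$. So $2g(u)\le u^2-[k-u]_+^2$ for all
$u\ge a$, and with~\eqref{eqn:left} we obtain
\[
  D_v\ge(1-\eps)\log\frac{1-\eps}{\beta_v}
  +\frac12\int_a^\infty\big([a+\Phi^{-1}(1-\beta_v)-u]_+^2-u^2\big)
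  \varphi(u)\,du .
\]
The right side is convex and non-increasing in $\beta_v$, because
$\Phi^{-1}(1-\beta)$ is convex and decreasing where it is positive.
Jensen's inequality and $\E\beta_V\le e^{-L}$ finish the proof.
\end{proof}

\subsection{Problems of a given dimension}

\begin{proposition}\label{prop:main}
For each $\eps\in(0,1)$ there is a constant $C_\eps$ such that, for all
$d\ge1$ and $L\ge1$, every $(d,L,\eps)$-problem satisfies
\begin{equation}\label{eqn:upper}
  L-I(V;X)\le\Psi(\eps)\,\sigma+\eps\log\sigma+C_\eps .
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:sharp}
For each $\eps\in(0,1)$ there is a constant $C'_\eps$ such that, for
all $d\ge1$ and $L\ge1$, some $(d,L,\eps)$-problem satisfies
\begin{equation}\label{eqn:lower}
  L-I(V;X)\ge\Psi(\eps)\,\sigma+\eps\log\sigma-C'_\eps .
\end{equation}
In this problem $V$ is uniform on $\lceil e^L\rceil$ points, $\rho$ is
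the discrete metric, and $t=0$.
\end{proposition}

\noindent The proofs are in Appendices~\ref{app:main}
and~\ref{app:sharp}. The bound is optimal in the continuum setting too:
replace the points in Proposition~\ref{prop:sharp} by well-separated
unit balls, with $\theta_v$ constant on each, and use Euclidean
distance with $t=1$.

Strengthening Fano's inequality under a worst-case error criterion goes
back to Ahlswede, G\'acs and K\"orner~\cite{AGK}. For exact recovery in
Gaussian noise, Polyanskiy and Verd\'u~\cite[proof of Theorem 7]{PV}
obtained $L-I(V;X)=O(\sqrt d)$ under a power constraint. Liu et
al.~\cite[Section 3.2]{LHV} removed the constraint and proved
\[
  L-I(V;X)\le\sqrt{2d\log\tfrac1{1-\eps}}+\log\tfrac1{1-\eps}.
\]
Their bound has explicit constants, and it needs only the geometric
mean of the success probabilities to be at least $1-\eps$. At
$\eps=1/2$ its leading term is about $1.18\sqrt d$, whereas that
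of~\eqref{eqn:upper} is at most $\min\{0.29\sqrt d,\,0.57\sqrt L\}$.
Propositions~\ref{prop:main} and~\ref{prop:sharp} identify both the
leading term and the logarithmic term, whatever the relative size of
$d$ and $L$. Another line of work~\cite{CGZ,VJ,Esp} sharpens
Lemma~\ref{lemma:fano} by passing to other information measures, such
as R\'enyi divergences. Our bounds keep the two inputs of the lemma,
$L$ and $I(V;X)$.

The proof of Proposition~\ref{prop:main} bounds the excess of $f_v$
over its quantile $g_v(a)$ by the product of a gradient and a distance
to a sublevel set. Both are measured in a norm adapted to the radial
direction, in which $Z$ has variance close to $1/2$ rather than $1$.
The gradient is the error of the posterior mean, and Stam's inequality
bounds its second moment in terms of $I(V;X)$. The main step,
Lemma~\ref{lemma:weighted}, shows that weighting by the squared
distance changes this bound by only $O(\sigma)$.

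\section{Consequences for minimax theory and coding}\label{sec:consequences}

\subsection{Minimax lower bounds}

The contrapositive of Proposition~\ref{prop:main} and Markov's
inequality give the following.

\begin{corollary}\label{cor:minimax}
In the model~\eqref{eqn:model}, suppose that some prior
satisfies~\eqref{eqn:small-ball} with $L\ge1$, and that
$I(V;X)<L-\Psi(\eps)\sigma-\eps\log\sigma-C_\eps$. Then for every
non-decreasing loss $\ell\ge0$,
\[
  \inf_{\Vhat}\sup_{v\in\mathcal V}
  \E\big[\ell(\rho(\Vhat,v))\mid V=v\big]\ge\eps\,\ell(t).
\]
In particular, the minimax risk is at least $(1-o(1))\ell(t)$ along any
sequence of problems with $(L-I(V;X))/\sqrt{\min\{d,L\}}\to\infty$.
\end{corollary}

As an example, consider the sparse regression model of~\cite{DW}. Here
$V$ is uniform on the vectors in $\{-1,0,1\}^p$ with $s$ non-zero
entries, $\rho$ is the Hamming distance, and $\theta_v=Av$ for a design
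matrix $A\in\R^{d\times p}$. The covariance of $V$ is $(s/p)I$, so the
Gaussian maximum entropy bound and Proposition~\ref{prop:main} show
that worst-case error $\eps$ requires
\[
  \frac12\log\det\Big(I+\frac spAA^\top\Big)
  \ge L-\Psi(\eps)\sigma-\eps\log\sigma-C_\eps .
\]
Lemma~\ref{lemma:fano} gives $(1-\eps)L-\log2$ on the right side.

\subsection{The equivocation of good codes}

Duchi and Wainwright~\cite{DW} close by asking about applications to
classical converses. Fix $P>0$, and let $\mathsf C=\frac12\log(1+P)$
and $\mathsf V=\frac12(1-(1+P)^{-2})$ be the capacity and dispersion of
the Gaussian channel. Consider $M\ge3$ equiprobable codewords with
$\norm{\theta_v}^2=dP$ and maximal error probability at most $\eps$.
Define $\Delta$ by
\[
  \log M=d\,\mathsf C-a\sqrt{d\,\mathsf V}+\tfrac12\log d-\Delta .
\]

\begin{corollary}\label{cor:codes}
There is a constant $C$, depending only on $P$ and $\eps$, such that
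every such code satisfies
\[
  -\eps\Delta-C\le
  H(V\mid X)-\Psi(\eps)\sqrt{d\,\mathsf V}-\frac\eps2\log d\le C .
\]
\end{corollary}

Comparing the two sides gives $\Delta\ge-2C/\eps$, which is the known
third-order converse of Polyanskiy, Poor and Verd\'u~\cite{PPV}. The
new conclusion concerns codes with $\Delta=O(1)$, which exist by
Appendix~\ref{app:sharp}: all of them have the same equivocation up to
a constant. Let $q^*$ be the density of $\normal(0,(1+P)I)$. Since
$D_{\rm kl}(q\|q^*)=d\,\mathsf C-\log M+H(V\mid X)$, these codes also
satisfy
\[
  D_{\rm kl}(q\|q^*)=(\Psi(\eps)+a)\sqrt{d\,\mathsf V}
  -\frac{1-\eps}2\log d+O(1).
\]
This sharpens the $O(\sqrt d)$ bound that follows
from~\cite[Theorem 7]{PV}.

\begin{proof}
Take $L=\log M$, so that $H(V\mid X)=L-I(V;X)$. Since
$I(V;X)\le d\,\mathsf C$, Proposition~\ref{prop:main} gives
$L\le d\,\mathsf C+C\sqrt d$, and hence
$\sigma\le\sqrt{d\,\mathsf V}+C$. A second application gives the upper
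bound.

For the lower bound, consider
\begin{equation}\label{eqn:imath}
  \imath=\log\frac{\varphi_d(Z)}{q^*(X)}
  =d\,\mathsf C+\frac{2\ip{\theta_V}{Z}-P(\norm Z^2-d)}{2(1+P)} .
\end{equation}
By rotation invariance, its law is the same as when
$\theta_V=\sqrt P(1,\dots,1)$. It is then a sum of $d$ i.i.d.\ terms,
with mean $d\,\mathsf C$ and variance $d\,\mathsf V$. The centered
terms lie in the span of $N$ and $N^2-1$, on which the $L^2$ and $L^3$
norms are equivalent. The Berry--Esseen theorem~\cite[Chapter 3]{CGS}
therefore gives, uniformly in $P$,
\begin{equation}\label{eqn:be}
  \frac{\imath-d\,\mathsf C}{\sqrt{d\,\mathsf V}}
  \mbox{ is within $O(d^{-1/2})$ of $N$ in the Kolmogorov and $W_1$
  distances.}
\end{equation}
Now $\log(\varphi_d(Z)/q(X))$ is at most $\log M$ and equals
$\imath+\log(q^*/q)(X)$. Also $\E[\log(q^*/q)(X)]_+\le1$. Hence
\[
  H(V\mid X)\ge\E[\log M-\imath]_+-1
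  \ge\E\big[\sqrt{d\,\mathsf V}(N-a)+\tfrac12\log d-\Delta\big]_+-C .
\]
Restricting the last expectation to $\{N>a\}$ gives the claim.
\end{proof}

\section{Conclusion}

For Gaussian noise and worst-case error,
Propositions~\ref{prop:main} and~\ref{prop:sharp} determine the optimal
distance-based Fano inequality to within a bounded number of nats, in
every dimension and at every resolution. We have not identified the
bounded term or tracked its dependence on $\eps$. The proofs use
Ehrhard's and Stam's inequalities, and we do not know whether the same
precision is possible for other noise distributions.

\appendix

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

In both appendices, $C$ and $c$ are positive constants that depend only
on $\eps$ and may change from line to line. We keep the notation
$q,f_v,g_v,D_v,\beta_v$ of Section~\ref{sec:free}, and write
$\Psi=\Psi(\eps)$ and $\Psi_2=\E[N-a]_+^2$. With $m=1-e^{-2L/d}$,
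\[
  \sigma^2=d(m-m^2/2),\qquad m^2d\le md\le2\sigma^2\le d,\qquad
  \sigma\ge1/2 .
\]
We use the Gaussian Poincar\'e and logarithmic Sobolev
inequalities~\cite{BLM}, and three other standard facts.
\begin{itemize}
\item \emph{Isoperimetry}~\cite[Chapter 10]{BLM}. If
$\P(Z\in K)\ge\Phi(b)$, then $\dist(Z,K)$ is stochastically dominated
by $[N-b]_+$.
\item \emph{Stam's inequality}~\cite{DCT}. If a density $p$ on $\R^d$
has finite variance, differential entropy $h(p)$ and Fisher information
$J(p)=\int\norm{\nabla p}^2/p$, then
$J(p)\ge d\exp(-\frac2d(h(p)-h(\varphi_d)))$.
\item \emph{Stein's identities}~\cite{BZ}. Let $u:\R^d\to\R$ and
$R:\R^d\to\R^d$ be locally Lipschitz, and suppose that they and their
derivatives grow polynomially. With everything evaluated at $Z$ and
$\Xi=\ip ZR-\operatorname{div}R$,
\begin{equation}\label{eqn:stein}
  \E\ip R{\nabla u}=\E[u\,\Xi],\qquad
  \E\,\Xi^2\le\E\norm R^2+\E\norm{\nabla R}_{\rm Fr}^2 .
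\end{equation}
For $R(z)=z$, the variable $\Xi$ is $S=\norm Z^2-d$, and $\E S^2=2d$.
\end{itemize}

We may assume that $\theta_V$ is bounded. Indeed, conditioning on
$E_k=\{\norm{\theta_V}\le k\}$ gives a $(d,L+\log\P(E_k),\eps)$-problem
with mutual information at most $I(V;X)/\P(E_k)$, and we can let
$k\to\infty$. (The case $L=1$ is trivial.) We may then assume that
$I(V;X)\le L$, since otherwise there is nothing to prove.

\paragraph{Reduction to an upper tail.}
Let $T_v=\E[f_v(Z)-g_v(a)]_+$, and let $b\ge0$ be a subgradient of
$g_v$ at $a$. Since $g_v(u)\ge g_v(a)+b(u-a)$, we have $T_v\ge b\Psi$,
and~\eqref{eqn:np} gives $\beta_v\ge c\,e^{g_v(a)}/(1+b)$. Thus
$g_v(a)\le\log\beta_v+\log(1+T_v)+C$. Now
$-D_v=\E[g_v(N);N\le a]+\eps g_v(a)+T_v$, so~\eqref{eqn:left} yields
\begin{equation}\label{eqn:pointwise}
  \log(1/\beta_v)-D_v\le T_v+\eps\log(1+T_v)+C .
\end{equation}
By Jensen's inequality, $L-I(V;X)\le\E T_V+\eps\log(1+\E T_V)+C$. It
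therefore suffices to prove
\begin{equation}\label{eqn:goal}
  \E T_V\le\Psi\sigma+C .
\end{equation}

\paragraph{Preliminary estimates.}
Define
\[
  F=-f_V(Z),\qquad Y=\E[Z\mid X]=-\nabla\log q(X),\qquad
  \xi=\nabla f_V(Z)=\E[\theta_V\mid X]-\theta_V=Z-Y .
\]
Since $h(q)-h(\varphi_d)=I(V;X)\le L$, Stam's inequality gives
\begin{equation}\label{eqn:mmse}
  \E\norm\xi^2=d-J(q)\le md\le2\sigma^2 .
\end{equation}
As in~\cite{PV,ZDC}, the Poincar\'e inequality then gives
$\E(F-D_V)^2\le2\sigma^2$. Because $g_v(a)$ is a $(1-\eps)$-quantile of
$f_v(Z)$, Chebyshev's inequality gives $T_v\le C\sqrt{\var f_v(Z)}$,
and so $\E T_V\le C\sigma$. Using $\E D_V\le L$,
then~\eqref{eqn:pointwise} and~\eqref{eqn:np}, we get
\begin{equation}\label{eqn:dv}
  \E[D_V-L]_+\le\E[L-D_V]_+\le\E[L+\log\beta_V]_++2\E T_V+C
  \le C\sigma .
\end{equation}

\paragraph{Two lemmas.}
For $z\in\R^d$, put $\hat z=z/\max\{\norm z,\sqrt d\}$ and
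$\norm x_z^2=\norm x^2+\ip x{\hat z}^2$. The dual norm satisfies
\begin{equation}\label{eqn:dual}
  \norm x_{z,*}^2=\norm x^2-\frac{\ip x{\hat z}^2}{1+\norm{\hat z}^2}
  \le\norm x^2-\tfrac12\ip x{\hat z}^2 .
\end{equation}
The closed set $K_v=\{z:f_v(z)\le g_v(a)\}$ has Gaussian measure at
least $1-\eps$. Let
\[
  r_v(z)=\min_{z'\in K_v}\norm{z-z'}_z .
\]

\begin{lemma}\label{lemma:distance}
For every $v$, the function $r_v$ is locally Lipschitz, with
$\norm{\nabla r_v}\le2+r_v$ and $r_v(z)\le C(\norm z+\sqrt d)$.
Moreover, $\E r_v(Z)^6\le C$ and $\E r_v(Z)^2\le\Psi_2+C/\sqrt d$.
\end{lemma}

\begin{lemma}\label{lemma:weighted}
We have
$\E\big[r_V(Z)^2\norm\xi_{Z,*}^2\big]\le\sigma^2\,\E r_V(Z)^2+C\sigma$.
\end{lemma}

We first deduce~\eqref{eqn:goal}. For $z'\in K_v$, convexity gives
$f_v(z)-g_v(a)\le\ip{\nabla f_v(z)}{z-z'}$. Hence
$[f_V(Z)-g_V(a)]_+\le r_V(Z)\norm\xi_{Z,*}$. Since $\sigma\le\sqrt d$,
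the two lemmas give
\begin{equation}\label{eqn:second}
  \E[f_V(Z)-g_V(a)]_+^2\le\sigma^2\Psi_2+C\sigma .
\end{equation}
To pass to the first moment, let $U=[N-a]_+$. Since $g_v$ is convex,
$[g_v(N)-g_v(a)]_+=Uk_v(U)$ for a non-decreasing function $k_v\ge0$.
Chebyshev's association inequality and the Cauchy--Schwarz inequality
give
\[
  \frac{T_v}\Psi=\frac{\E[Uk_v(U)]}{\E U}
  \le\frac{\E[U^2k_v(U)]}{\E U^2}
  \le\bigg(\frac{\E[f_v(Z)-g_v(a)]_+^2}{\Psi_2}\bigg)^{1/2}.
\]
Averaging over $v$ and using~\eqref{eqn:second}, we find
$\E T_V\le\Psi\sqrt{\sigma^2+C\sigma}$, which implies~\eqref{eqn:goal}.
It remains to prove the lemmas.

\paragraph{Proof of Lemma~\ref{lemma:distance}.}
We drop the index $v$. We have $r\le\sqrt2\dist(\cdot,K)$, and $K$
meets the ball of radius $C\sqrt d$ about the origin. This gives the
growth bound and, by isoperimetry, the sixth moment bound. The map
$z\mapsto\sqrt d\,\hat z$ is the projection onto a ball, so it is
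$1$-Lipschitz. Using the minimizer for $z$ as a candidate for $z_1$
gives
\[
  r(z_1)\le r(z)+\big(\sqrt2+r(z)/\sqrt d\big)\norm{z_1-z},
\]
which proves the gradient bound.

For the last claim we may assume that $d$ is large. At $x>0$, the
logarithmic derivatives of the densities of $\norm Z$ and of
$\sqrt d+N/\sqrt2$ differ by
\[
  \frac{d-1}x-x+2(x-\sqrt d)=\frac{(x-\sqrt d)^2-1}x .
\]
At $x=\norm Z$ this has second moment at most $C/d$, because
$\norm Z-\sqrt d$ has bounded moments and
$\E\norm Z^{-4}=1/((d-2)(d-4))$. By the logarithmic Sobolev inequality,
the relative entropy of the first law with respect to the second is at
most $C/d$. Let $W\sim\normal(0,I_{d\times d})$ be independent of $N$,
and set
\[
  \Theta(w,n)=\Big(\sqrt d+\frac n{\sqrt2}\Big)\frac w{\norm w},
  \qquad \widetilde Z=\Theta(W,N).
\]
The squared Hellinger distance between $Z$ and $\widetilde Z$ is then
at most $C/d$. By the Cauchy--Schwarz inequality, every function $u$
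satisfies
\begin{equation}\label{eqn:hellinger}
  |\E u(Z)-\E u(\widetilde Z)|
  \le\frac C{\sqrt d}\big(\E u(Z)^2+\E u(\widetilde Z)^2\big)^{1/2}.
\end{equation}
In particular, $\P(\widetilde Z\in K)\ge\Phi(a-C/\sqrt d)$. By
isoperimetry in $\R^{d+1}$, the distance $\tau$ from $(W,N)$ to
$\Theta^{-1}(K)$ is stochastically dominated by $[N-a+C/\sqrt d]_+$.

The variable $\Lambda=1+\tau+|N|+|\norm W-\sqrt d|$ satisfies
$\E\Lambda^8\le C$. We claim that
\begin{equation}\label{eqn:r-tau}
  r(\widetilde Z)\le\tau+C\Lambda^2/\sqrt d .
\end{equation}
If $\Lambda>\sqrt d/10$, this follows from the growth bound. Otherwise
take $(w,n)\in\Theta^{-1}(K)$ at distance $\tau'\le\tau+1$ from
$(W,N)$, and let $\Pi$ be the orthogonal projection onto $W^\perp$. The
map $x\mapsto x/\norm x$ has derivative $\Pi/\norm W$ at $W$, and its
second derivative is $O(1/d)$ on the segment from $W$ to $w$. Therefore
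\[
  \widetilde Z-\Theta(w,n)
  =\frac{N-n}{\sqrt2}\,\frac W{\norm W}+\Pi(W-w)+O(\Lambda^2/\sqrt d).
\]
Since $\widetilde Z$ is parallel to $W$, the sum of the first two terms
has $\norm\cdot_{\widetilde Z}$-norm at most $\tau'$. Letting
$\tau'\to\tau$ proves~\eqref{eqn:r-tau}. It follows that
$\E r(\widetilde Z)^2\le\Psi_2+C/\sqrt d$ and
$\E r(\widetilde Z)^4\le C$. Now apply~\eqref{eqn:hellinger} with
$u=r^2$. \qed

\paragraph{Proof of Lemma~\ref{lemma:weighted}.}
Fix $\delta\in(0,1]$, and set $\omega=r_V(Z)^2+\delta$ and
$G=G(X)=\E[\omega\mid X]$. We prove the bound with $\omega$ in place of
$r_V(Z)^2$, with constants independent of $\delta$, and then let
$\delta\to0$. Gradients are taken in $Z$ with $V$ fixed. Since
$\theta_V$ is bounded and $G\ge\delta$, all the functions below are
locally Lipschitz with polynomial growth.

By Lemma~\ref{lemma:distance},
$\norm{\nabla\omega}\le\kappa\sqrt\omega$ with $\kappa=4+2r_V(Z)$, and
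$\E[\omega^3+\kappa^6\mid V]\le C$. Also
$\E[\omega\log^4G]=\E[G\log^4G]\le C(1+\E G^2)\le C$. The
Cauchy--Schwarz inequality now gives
\begin{equation}\label{eqn:moments}
  \E G^2+\E\norm{\nabla\omega}^2+\E[\omega^2\log^2G]
  +\E\big[\norm{\nabla\omega}^2\log^2G\big]\le C .
\end{equation}
Differentiating Bayes' formula gives
\begin{equation}\label{eqn:gradG}
  \nabla G=\E[\nabla\omega-\omega\xi\mid X].
\end{equation}

\medskip\noindent\emph{Step 1: the quantity
$A=\E[\norm{\nabla G}^2/G]$ is at most $C\sigma$.}
We first construct an estimator of $\theta_V$ with a small error and a
small Jacobian. Let $Z'$ be an independent copy of $Z$, and set
$\eta(x)=\E[\theta_V\mid X+Z'=x]$. Since $I(V;X+Z')\le L$, the
bound~\eqref{eqn:mmse} applies to $(X+Z')/\sqrt2$ and gives
$\E\norm{\eta(X+Z')-\theta_V}^2\le4\sigma^2$. Define
\[
  R=\E[\eta(X+Z')\mid X]-\theta_V .
\]
Jensen's inequality gives $\E\norm R^2\le4\sigma^2$. Moreover
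$\nabla R=\E[(\eta(X+Z')-\theta_V)Z'^\top\mid V,Z]$, so Bessel's
inequality gives $\E\norm{\nabla R}_{\rm Fr}^2\le4\sigma^2$.
By~\eqref{eqn:stein}, applied conditionally on $V$, the variable
$\Xi=\ip ZR-\operatorname{div}R$ satisfies $\E\,\Xi^2\le8\sigma^2$.

The difference $R-\xi$ is a function of $X$, and both $\xi$ and
$\omega-G$ have mean zero given $X$. Hence
$\E[\omega\xi\mid X]=\E[(\omega-G)R\mid X]$, and~\eqref{eqn:gradG}
gives
\[
  A=\E\ip{\nabla\omega}{\nabla\log G}
    +\E\big[(G-\omega)\ip R{\nabla\log G}\big].
\]
Since
$(G-\omega)\nabla\log G=\nabla(G-\omega\log G)+(\log G)\nabla\omega$,
identity~\eqref{eqn:stein} turns this into
\[
  A=\E\ip{\nabla\omega}{\nabla\log G}+\E\big[(G-\omega\log G)\,\Xi\big]
    +\E\big[(\log G)\ip R{\nabla\omega}\big].
\]
The first term is at most
$(\E\kappa^2)^{1/2}(\E[\omega\norm{\nabla G}^2/G^2])^{1/2}\le C\sqrt A$.
The other two are at most $C\sigma$ by~\eqref{eqn:moments}. As $A$ is
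finite, $A\le C\sigma$.

\medskip\noindent\emph{Step 2: a weighted form of~\eqref{eqn:mmse}.}
Let $\bar\omega=\E\omega$, and consider the density $p=Gq/\bar\omega$.
Its Fisher information satisfies
\begin{equation}\label{eqn:fisher}
  \bar\omega J(p)=\E\big[G\norm{\nabla\log G-Y}^2\big]
  =A-2\E\ip Y{\nabla G}+\E\big[\omega\norm Y^2\big].
\end{equation}
We have $h(p)\le-\int p\log q$ and $-\log q(X)=h(\varphi_d)+F+S/2$.
Stam's inequality and the tangent line bound
$de^{-2x/d}\ge(1-m)(d-2(x-L))$ therefore give
\begin{equation}\label{eqn:stam}
  \bar\omega J(p)\ge(1-m)\,\E\big[\omega\,(d-S-2(F-L))\big].
\end{equation}
Next, since $Y$ is a function of $X$, equation~\eqref{eqn:gradG} implies
\begin{equation}\label{eqn:cross}
  -\E[\omega\ip Y\xi]=\E\ip Y{\nabla G}-\E\ip Y{\nabla\omega}.
\end{equation}
Also $\E\ip Y{\nabla\omega}=\E[\omega S]-\E\ip\xi{\nabla\omega}$,
by~\eqref{eqn:stein} and $Y=Z-\xi$. Multiply the identity
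$\norm\xi^2=d+S-\norm Y^2-2\ip Y\xi$ by $\omega$ and take expectations.
Using these two relations and~\eqref{eqn:fisher}, and
then~\eqref{eqn:stam}, we get
\begin{align*}
  \E\big[\omega\norm\xi^2\big]
  &=\E[\omega(d-S)]-\bar\omega J(p)+A+2\E\ip\xi{\nabla\omega}\\
  &\le md\,\bar\omega-m\,\E[\omega S]+2(1-m)\E[\omega(F-L)]
     +A+2\E\ip\xi{\nabla\omega}.
\end{align*}
Each of the last four terms is at most $C\sigma$. For the first,
$m|\E[\omega S]|\le Cm\sqrt d\le C\sigma$. For the second,
$\E[\omega(F-L)]\le\E[\omega(F-D_V)]+C\,\E[D_V-L]_+\le C\sigma$ by the
Poincar\'e bound and~\eqref{eqn:dv}. The third is bounded in Step~1,
and the fourth by~\eqref{eqn:mmse} and~\eqref{eqn:moments}. Thus
\begin{equation}\label{eqn:weighted-mmse}
  \E\big[\omega\norm\xi^2\big]\le md\,\bar\omega+C\sigma .
\end{equation}

\medskip\noindent\emph{Step 3: the radial term.}
Expanding $(\ip\xi{\hat Z}-m\max\{\norm Z,\sqrt d\})^2\ge0$ and
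using~\eqref{eqn:dual} gives
\[
  \norm\xi_{Z,*}^2\le\norm\xi^2-m\ip\xi Z+\frac{m^2}2(d+|S|)
  =(1-m)\norm\xi^2-m\ip Y\xi+\frac{m^2}2(d+|S|).
\]
We have $\E\ip Y{\nabla G}=\E\ip Z{\nabla G}=\E[GS]$ and
$\E\norm Y^2\le d$. So~\eqref{eqn:cross} and~\eqref{eqn:moments} give
$-\E[\omega\ip Y\xi]\le C\sqrt d$. Likewise $\E[\omega|S|]\le C\sqrt d$.
Together with~\eqref{eqn:weighted-mmse}, these bounds yield
\[
  \E\big[\omega\norm\xi_{Z,*}^2\big]
  \le\Big((1-m)m+\frac{m^2}2\Big)d\,\bar\omega+C\sigma+Cm\sqrt d
  \le\sigma^2\bar\omega+C\sigma .
\]
This proves the lemma, and with it Proposition~\ref{prop:main}. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

We use Shannon's random spherical codes~\cite{Sha}. Tan and
Tomamichel~\cite{TT} analyzed their average error to third order at a
fixed power. We need estimates that are uniform in the power, and we
also need to control the maximal error and the mutual information.

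Let $M=\lceil e^L\rceil$. Placing $M$ means far apart on a line gives a
$(d,L,\eps)$-problem with $I(V;X)\le\log M\le L+1$. This settles the
case of bounded $\sigma$. Let $B$ be a constant, to be chosen below in
terms of $\eps$, and assume that $\sigma$ is sufficiently large in
terms of $\eps$ and $B$. Then $d\ge2\sigma^2$ and $L\ge\sigma^2/2$ are
large as well. The constants $C,c$ do not depend on $B$.

Define $P>0$ by
\[
  \frac{d-1}2\log(1+P)=L+a\sigma-\log\sigma+B,
\]
and let $\sigma_P^2=\frac d2(1-(1+P)^{-2})$. The number
$\frac d2\log(1+P)$ is at least $L/2$ and differs from $L$ by at most
$C(\sigma+L/d)$. The mean value theorem gives
$|\sigma_P^2-\sigma^2|\le C(\sigma+L/d)e^{-2L/d}\le C\sigma$. Hence
$|\sigma_P-\sigma|\le C$, and $\sigma^2\asymp dP/(1+P)$.

Let $\mu$ be the uniform law on the sphere of radius $\sqrt{dP}$. Draw
$2M$ codewords independently from $\mu$, and decode to the nearest one.
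Fix one codeword $\theta$, let $X=\theta+Z$, and let $\mathcal E$ be
the error probability of this codeword, viewed as a function of the
others. With $\imath$ as in~\eqref{eqn:imath}, put
$\jmath=\imath-\frac12\log(1+P)$. This variable has mean
$L+a\sigma-\log\sigma+B$ and variance $\sigma_P^2$, and the normal
approximation~\eqref{eqn:be} applies to it.

\paragraph{Average error.}
Let $\alpha$ be the angle between $X$ and $\theta$. Up to a null event,
an error occurs exactly when another codeword lies in the cap
$\mathcal C(X)=\{w:\ip wX\ge\ip\theta X\}$. Maximizing $\imath$ over
$\norm X$ for fixed $\alpha$ gives
\[
  \imath\le\frac d2\big(\log(1+P)+1-(1+P)\sin^2\alpha\big)
  \le-d\log\sin\alpha .
\]
Call $Z$ \emph{typical} if its component along $\theta$ has norm at
most $\sqrt{dP}/2$ and its orthogonal component has norm in
$[\sqrt d/2,2\sqrt d]$. This fails with probability at most
$Ce^{-c\sigma^2}$. For typical $Z$ we have $\alpha<\pi/2$ and
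$\tan\alpha\asymp P^{-1/2}$, so $\sin\alpha\asymp(1+P)^{-1/2}$ and
$\sqrt d\cos\alpha\asymp\sigma$. Consequently,
\[
  \mu(\mathcal C(X))
  =\frac{\int_0^\alpha\sin^{d-2}u\,du}{\int_0^\pi\sin^{d-2}u\,du}
  \le\frac{C\sin^{d-1}\alpha}{\sqrt d\cos\alpha}
  \le\frac{Ce^{-\jmath}}\sigma .
\]
By the union bound,
$\E\mathcal E\le\E\min\{1,e^{x_0-\jmath}\}+Ce^{-c\sigma^2}$, where
$x_0=L-\log\sigma+C$. By~\eqref{eqn:be}, the variable $\jmath$ falls in
any given unit interval with probability at most $C/\sigma$. Summing
over the unit intervals to the right of $x_0$ gives
\[
  \E\mathcal E\le\P(\jmath\le x_0)+\frac C\sigma
  \le\Phi\Big(\frac{C-B-a\sigma}{\sigma_P}\Big)+\frac C\sigma .
\]
Since $\Phi(-a)=\eps$ and $|\sigma_P-\sigma|\le C$, we can fix $B$ so
that $\E\mathcal E\le\eps-1/\sigma$ for all large $\sigma$.

\paragraph{Maximal error.}
Let $X'=\theta+Z'$ be an independent copy of $X$. Write
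$\mathcal C=\mathcal C(X)$, $\mathcal C'=\mathcal C(X')$ and $n=2M-1$.
Then
\begin{align*}
  \var\mathcal E
  &=\E\big[(1-\mu(\mathcal C\cup\mathcal C'))^n
     -(1-\mu(\mathcal C))^n(1-\mu(\mathcal C'))^n\big]\\
  &\le\E\big[n\,\mu(\mathcal C\cap\mathcal C')(1-\mu(\mathcal C))^{n-1}\big]
  \le\E\,\frac{\mu(\mathcal C\cap\mathcal C')}{\mu(\mathcal C)}
  =\E\,\Phi\big(-\tfrac12\norm{W-\theta}\big),
\end{align*}
where, given $X$, the point $W$ is uniform on $\mathcal C$. For typical
$Z$, the projection of $\theta$ onto $X^\perp$ has norm
$\sqrt{dP}\sin\alpha\ge c\sigma$. The projection of $W$ has a uniformly
distributed direction in $X^\perp$. Outside an event of probability
$e^{-cd}$, the angle between the two projections is at least $\pi/3$,
and then $\norm{W-\theta}\ge c\sigma$. Hence
$\var\mathcal E\le Ce^{-c\sigma^2}$, and Chebyshev's inequality gives
$\P(\mathcal E>\eps)\le1/2$.

Some codebook therefore contains $M$ codewords with error probability
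at most $\eps$. Deleting the others does not increase these
probabilities, so we obtain a $(d,L,\eps)$-problem.

\paragraph{Mutual information.}
For this problem, let $F=\log(\varphi_d(Z)/q(X))$, so that
$F\le\log M$. Set $b(x)=\big|\norm x-\sqrt{d(1+P)}\big|$ and
$\tilde q=\sqrt{1+P}\,e^{-b}q^*$. Then
\[
  F=\jmath+b(X)+\log\frac{\tilde q(X)}{q(X)} .
\]
The density of $\norm Z$ is bounded by an absolute constant, so
$\int\tilde q\le C$ and $\E[\log(\tilde q/q)(X)]_+\le C$. Since
$\norm X^2$ has mean $d(1+P)$ and variance $4dP+2d$, we also have
$\E b(X)\le2$. Thus $I(V;X)=\E F\le\E\min\{L,\jmath\}+C$.
By~\eqref{eqn:be} and $|\sigma_P-\sigma|\le C$,
\[
  L-I(V;X)\ge\E[L-\jmath]_+-C
  \ge\E\big[\sigma(N-a)+\log\sigma\big]_+-B-C .
\]
Restricting the expectation to $\{N>a\}$ shows that it is at least
$\Psi(\eps)\sigma+\eps\log\sigma$, which proves~\eqref{eqn:lower}. \qed

\end{document}
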